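\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathsf{I}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bF}{\mathbb{F}}

\newtheorem{theorem}{Theorem}

\title{An Elementary Proof of the Capacity Formulas\\
for Two Quantum Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ilin and Pereg considered a qubit channel with memoryless Pauli errors, where a
relay sees the errors and describes them to the receiver at a limited rate. They
determined the quantum capacity for dephasing noise, and the
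entanglement-assisted classical capacity for independent bit and phase flips and
for depolarizing noise. We prove all three formulas by one argument, which for a
noiseless rate-limited link needs only linear algebra and the weak law of large
numbers. Achievability is a union bound for a random linear code. The converse
follows by summing the success of a code over all error sequences. At no extra
cost, the argument gives a strong converse in both models, and the
entanglement-assisted capacity for every memoryless Pauli noise.
\end{abstract}

\section{Introduction}
Teleportation \cite{Teleportation} and superdense coding \cite{Superdense} both
rest on the fact that Pauli operators permute the Bell states. A receiver who
knows which Pauli operator has acted can undo it. It is natural to ask what
partial knowledge of this operator is worth.

This is a question about a primitive relay channel \cite{Kim}, that is, one whose
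relay has a separate link of rate $R_0$ to the receiver. Cover and Kim
\cite{CoverKim} solved the classical problem when the relay's observation is a
function of the channel input and output. This includes a relay that observes
additive noise; see also \cite{BrossLapidoth}. They gave two optimal strategies,
compress-forward and hash-forward. Quantum relay channels are studied in
\cite{SavovWildeVu,Pereg}, among other works.

Ilin and Pereg \cite{IlinPereg} recently found the capacities of two quantum
models in which the relay observes Pauli errors. Their proof takes the
compress-forward route. For each noise law, they choose a test channel, build a
lossy source code for the errors, approximate the residual errors by weaker
memoryless noise, and invoke a capacity-achieving code for that noise. Their two
converses use entropy continuity, Fano's inequality, quantum data processing,
and the single-letter formulas for the channels without a relay
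\cite{DevetakShor,BSST}.

Here we give a proof that needs none of these tools and treats both models
together. It amounts to a count. Suppose that there are $N$ possible error
sequences and $L$ relay messages. A linear code of size $M$ leaves $N/M$
syndromes for the receiver to measure, so he can distinguish about $LN/M$ error
sequences. Conversely, for any code of size $M$, the success summed over all
error sequences is at most $LN/M$. The capacity is found by comparing $LN/M$
with the number of typical error sequences, subject to $M\le N$.

The ingredients have a long history. The scheme is a linear version of
hash-forward; compare the binary example in \cite[Sec.~6]{CoverKim}. In fact,
entanglement-assisted achievability also follows from superdense coding and
\cite[Th.~1]{CoverKim}. Random linear codes go back to Elias \cite{Elias}, and
the use of linear codes against Pauli errors to
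\cite{CalderbankShor,Steane,BDSW}. The converse compares the channel with a
useless one, as do Polyanskiy, Poor and Verd\'u \cite{PPV} and, with
entanglement assistance, Matthews and Wehner \cite{MatthewsWehner}. Closest to
our treatment are Renes \cite[Sec.~6.1]{Renes} and Tomamichel, Berta and Renes
\cite{TBR}, who analyze dephasing without a relay through classical codes and a
comparison with complete dephasing. Strong converses without a relay are known
for both tasks \cite{TWW,GuptaWilde}. Our contribution is to combine these ideas
into one short proof for the relay problem. None of the results just mentioned
is assumed.

Section~\ref{Section:Results} defines the models and states the theorem.
Sections~\ref{Section:Achievability} and~\ref{Section:Converse} prove its two
directions, and Section~\ref{Section:Summary} discusses the scope of the
argument.

\section{Main Results}
\label{Section:Results}
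Logarithms are to base $2$, and $H(p)$ is the Shannon entropy of a distribution
$p$. Let $h_d(t)=-(1-t)\log(1-t)-t\log\frac{t}{d-1}$ and
$[M]=\{1,\dots,M\}$. We write $\sX$ and $\sZ$ for the bit flip and the phase
flip, and $\ket{\Phi_M}=M^{-1/2}\sum_{m}\ket{m}\ket{m}$ for the maximally
entangled state of two $M$-dimensional systems.

In both models of \cite{IlinPereg}, Alice transmits $n$ qubits $A^n$.
Independently of her input, an error sequence $e=(e_1,\dots,e_n)$ is drawn
i.i.d.\ from a distribution $p$ on $\bF_2^a$, where $a=1$ in the first model and
$a=2$ in the second. A Pauli operator $\sU_e$ acts on the qubits, which reach
Bob as $B^n$. We regard $e$ as a vector in $\bF_2^{an}$ and set
\begin{equation}
  N=2^{an},\qquad L=\lfloor 2^{nR_0}\rfloor .
\end{equation}
The relay sees $e$ and sends Bob a message $s\in[L]$, chosen according to a
conditional distribution $f(s|e)$.

In each model we define the success $F(e,s)\in[0,1]$ of a code when the error is
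$e$ and Bob is handed $s$. It is defined for \emph{all} pairs $(e,s)$, including
those that the relay never produces.

\subsection{Teleportation and the Dephasing Relay Channel}
The first model has $a=1$, $p=\mathrm{Bernoulli}(q_{\sZ})$, and
$\sU_e=\bigotimes_i\sZ^{e_i}$. It describes teleportation in which the phase
correction must pass through the relay. The task is to send quantum information.

A code of size $M$ has an encoding channel from an $M$-dimensional system to
$A^n$ and, for each $s$, a decoding channel $\mathcal{D}_s$ from $B^n$ to an
$M$-dimensional system. Let $\varphi_{GA^n}$ be the result of encoding half of
$\ket{\Phi_M}$, the other half being a reference $G$. The success is the
fidelity
\begin{equation}
  F(e,s)=\bra{\Phi_M}\,\mathcal{D}_s(\sU_e\varphi\,\sU_e^\dagger)\,\ket{\Phi_M}.
  \label{Eq:F_Q}
\end{equation}

\subsection{Superdense Coding and the Pauli Relay Channel}
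The second model has $a=2$, $e_i=(k_i,\ell_i)$, and
$\sU_e=\bigotimes_i\sX^{k_i}\sZ^{\ell_i}$, with $p$ arbitrary. The task is to
send a classical message $m\in[M]$ with entanglement assistance.

A code of size $M$ has an arbitrary shared state $\Psi_{T_AT_B}$, an encoding
channel from $T_A$ to $A^n$ for each $m$, and a measurement
$\{\Lambda_{m|s}\}_{m\in[M]}$ on $B^nT_B$ for each $s$. If
$\varphi^m_{A^nT_B}$ denotes the encoded state, the success is the probability
of correct decoding,
\begin{equation}
  F(e,s)=\frac1M\sum_{m}\Tr\big[\Lambda_{m|s}\,\sU_e\varphi^m\sU_e^\dagger\big].
  \label{Eq:F_EA}
\end{equation}

\subsection{Capacity Formulas}
In either model, the overall success of a code is
\begin{equation}
  F=\sum_{e,s}p^n(e)\,f(s|e)\,F(e,s).
  \label{Eq:F}
\end{equation}
A rate $R$ is achievable if there are codes with $M\ge2^{nR}$ and $F\to1$ as
$n\to\infty$. The capacity is the supremum of the achievable rates.

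\begin{theorem}
\label{Theorem:Main}
In each of the two models above, and for every $R_0\ge0$, the capacity is
\begin{equation}
  C=\min\{a,\;a-H(p)+R_0\}.
  \label{Eq:C}
\end{equation}
Moreover, if $R>C$, then $F\to0$ for every sequence of codes with $M\ge2^{nR}$.
\end{theorem}

For dephasing, for independent bit and phase flips, and for depolarizing noise
$p=(1-\frac{3q}{4},\frac q4,\frac q4,\frac q4)$, we obtain, respectively, the
three formulas of \cite{IlinPereg}:
\begin{align}
  C_{\mathrm{Q}}&=\min\{1,\;1-h_2(q_{\sZ})+R_0\},\\
  C_{\mathrm{EA}}&=\min\{2,\;2-h_2(q_{\sX})-h_2(q_{\sZ})+R_0\},\\
  C_{\mathrm{EA}}&=\min\{2,\;2-h_4(3q/4)+R_0\}.
\end{align}
It is remarked in \cite{IlinPereg} that the relay's link may also be a noisy
classical channel of capacity $R_0$. We verify this for discrete memoryless
links in Subsection~\ref{Subsection:Noisy}.

For the proof, let $C$ denote the right-hand side of \eqref{Eq:C}, and fix a
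positive rate $R\ne C$. (Rate zero is trivially achievable.) Put $H=H(p)$ and
$\delta=|R-C|/2$, and define the typical set
\begin{equation}
  \cT=\big\{e:\;2^{-n(H+\delta)}\le p^n(e)\le2^{-n(H-\delta)}\big\}.
  \label{Eq:Typical}
\end{equation}
Then $|\cT|\le2^{n(H+\delta)}$, and $\varepsilon_n=\Pr(e\notin\cT)$ tends to
zero by the weak law of large numbers.

\section{Achievability Proof}
\label{Section:Achievability}
Let $R<C$ and $M=2^{\lceil nR\rceil}$. Since $R<a$, we have $M\le N$.

\subsection{Code Construction}
Let $\ket{b_0}=\ket{+}^{\otimes n}$ in the first model, where
$\ket{+}=(\ket0+\ket1)/\sqrt2$. In the second, let
$\ket{b_0}=\ket{\Phi_2}^{\otimes n}$ be the state shared by Alice and Bob. The
vectors $\ket{b_x}=\sU_x\ket{b_0}$, for $x\in\bF_2^{an}$, form the
$\ket{\pm}$ product basis or the Bell product basis, respectively. In both cases
this is an orthonormal basis of the system that Bob will hold. Since
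$\sU_e\sU_x=\pm\sU_{x+e}$, errors act on it by translation:
\begin{equation}
  \sU_e\ket{b_x}=\pm\ket{b_{x+e}}.
  \label{Eq:Shift}
\end{equation}

Split $\cT$ in any way into $L$ bins, possibly empty, each of size at most
$\lceil|\cT|/L\rceil$. Given a linear subspace $\cC\subseteq\bF_2^{an}$ with $M$
elements, call $e$ \emph{good} if $e\in\cT$ and no other member of its bin lies
in the coset $e+\cC$.

Choose $\cC$ uniformly among such subspaces. By symmetry, each nonzero vector
belongs to $\cC$ with probability $\frac{M-1}{N-1}\le\frac MN$. A given
$e\in\cT$ shares its bin with at most $|\cT|/L$ other sequences $e'$, and it is
good unless $e'-e\in\cC$ for one of them. By the union bound, this happens with
probability at most $|\cT|M/(LN)$. Averaging over $e\sim p^n$, we can therefore
fix a subspace $\cC=\{c_1,\dots,c_M\}$ such that
\begin{equation}
  \Pr(e\text{ is not good})\le\varepsilon_n+\frac{|\cT|M}{LN}.
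  \label{Eq:Good}
\end{equation}

\subsection{Encoding and Decoding}
\subsubsection{Encoding}
In the first model, Alice applies the isometry $\ket{m}\mapsto\ket{b_{c_m}}$. In
the second, she applies $\sU_{c_m}$ to her half of $\ket{b_0}$, which produces
$\ket{b_{c_m}}$.

\subsubsection{Relay encoding}
The relay sends the index $s$ of the bin that contains $e$, or $s=1$ if
$e\notin\cT$.

\subsubsection{Decoding}
Bob measures the projectors $\Pi_{\cK}=\sum_{x\in\cK}\proj{b_x}$, where $\cK$
ranges over the cosets of $\cC$. Given the outcome $\cK$, he picks
$\hat e\in\cK$, from bin $s$ if possible, and applies $\sU_{\hat e}^\dagger$.
This returns his system to the range of $\Pi_{\cC}$. He then maps
$\ket{b_{c_m}}\mapsto\ket{m}$ and, in the second model, measures $m$.

\subsection{Error Analysis}
The encoded state lies in the range of $\Pi_{\cC}$. By \eqref{Eq:Shift}, the
received state lies in the range of $\Pi_{e+\cC}$, so Bob's measurement yields
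$\cK=e+\cC$ with certainty and does not disturb the state. If $e$ is good, then
$\hat e=e$, the error is undone exactly, and $F(e,s)=1$. Now use
\eqref{Eq:Good}, together with $M\le2^{nR+1}$ and $L\ge2^{nR_0-1}$:
\begin{align}
  1-F&\le\varepsilon_n+4\cdot2^{n(H+\delta+R-R_0-a)}\nonumber\\
     &\le\varepsilon_n+4\cdot2^{n(R-C+\delta)}
      =\varepsilon_n+4\cdot2^{-n\delta}.
  \label{Eq:Achievability}
\end{align}
This tends to zero, so $R$ is achievable.

\section{Converse Proof}
\label{Section:Converse}
We claim that every code of size $M$ satisfies
\begin{equation}
  \sum_{e\in\bF_2^{an}}F(e,s)\le\frac NM\qquad\text{for each fixed }s.
  \label{Eq:Sum}
\end{equation}
By linearity, $\frac1N\sum_eF(e,s)$ is the success of the fixed decoder $s$ when
the error is uniformly random. We check in each model that this is at most
$1/M$.

\subsection{Sending Quantum Information}
The map $O\mapsto\frac12(O+\sZ O\sZ)$ deletes the off-diagonal entries of a
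qubit operator. Hence
\begin{equation}
  \frac1N\sum_e\sU_e\varphi\,\sU_e^\dagger
  =\sum_{z\in\{0,1\}^n}\bra{z}\varphi_{GA^n}\ket{z}\otimes\proj{z}.
\end{equation}
This state is separable between $G$ and Bob, and it remains so after he applies
$\mathcal{D}_s$. The decoded state is thus a mixture of pure product states
$\ket\alpha\ket\beta$. By Cauchy--Schwarz, each of them has fidelity
$\frac1M|\sum_m\alpha_m\beta_m|^2\le\frac1M$ with $\ket{\Phi_M}$. This proves
\eqref{Eq:Sum} in the first model.

\subsection{Entanglement-Assisted Communication}
Averaging a qubit operator $O$ over the four Pauli conjugations gives
$\Tr[O]\,\id/2$. Alice's encoding does not change the marginal on $T_B$, so
\begin{equation}
  \frac1N\sum_e\sU_e\varphi^m\sU_e^\dagger=\frac{\id}{2^n}\otimes\Psi_{T_B}
\end{equation}
for every $m$. Substituting in \eqref{Eq:F_EA} and using
$\sum_m\Lambda_{m|s}=\id$ gives \eqref{Eq:Sum} with equality.

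\subsection{The Rate Bounds}
Let $R>C$ and $M\ge2^{nR}$. By \eqref{Eq:Sum}, each $F(e,s)$ is at most $N/M$,
and so is their average:
\begin{equation}
  F\le\frac NM\le2^{n(a-R)}.
  \label{Eq:First}
\end{equation}
Next, the atypical sequences contribute at most $\varepsilon_n$ to \eqref{Eq:F}.
For the typical ones, $p^n(e)f(s|e)\le2^{-n(H-\delta)}$. Applying
\eqref{Eq:Sum} to each of the $L\le2^{nR_0}$ relay messages gives
\begin{align}
  F&\le\varepsilon_n+2^{-n(H-\delta)}\sum_{s}\sum_eF(e,s)\nonumber\\
   &\le\varepsilon_n+2^{n(a-H+R_0-R+\delta)}.
  \label{Eq:Second}
\end{align}
If $C=a$, then $F\to0$ by \eqref{Eq:First}. Otherwise $C=a-H+R_0$, and
\eqref{Eq:Second} reads $F\le\varepsilon_n+2^{-n\delta}\to0$.
Theorem~\ref{Theorem:Main} is proved. \qed

\subsection{A Noisy Relay Link}
\label{Subsection:Noisy}
The theorem also holds when the link consists of $n$ uses of a discrete
memoryless channel $W$ with finite alphabets and capacity $R_0$. For this
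variant only, we use two classical facts \cite[Sec.~5.6 and
Th.~4.5.1]{Gallager}. First, every rate below $R_0$ is achievable over $W$ with
vanishing maximal error probability. Second, there is an output distribution $r$
whose relative entropy satisfies $D(W(\cdot|u)\|r)\le R_0$ for every input $u$.

By the first fact, the relay can deliver its bin index at any rate below $R_0$.
Achievability follows because \eqref{Eq:C} is continuous in $R_0$. If $R_0=0$,
the link is simply not used.

For the converse, let $u^n$ be the link's input and $s$ its output sequence.
Inequalities \eqref{Eq:Sum} and \eqref{Eq:First} are unchanged. Given $u^n$, the
variable $\log[W^n(s|u^n)/r^n(s)]$ is a sum of $n$ independent terms, with means
at most $R_0$ and uniformly bounded variances. By Chebyshev's inequality,
$W^n(s|u^n)\le2^{n(R_0+\delta/2)}r^n(s)$ except with probability $o(1)$,
uniformly in $u^n$. In place of \eqref{Eq:Second}, we thus have
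\begin{align}
  F&\le o(1)+2^{n(R_0-H+3\delta/2)}\sum_sr^n(s)\sum_eF(e,s)\nonumber\\
   &\le o(1)+2^{n(a-H+R_0-R+3\delta/2)},
\end{align}
which is $o(1)+2^{-n\delta/2}$ when $C=a-H+R_0$.

\section{Summary and Discussion}
\label{Section:Summary}
We derived the capacity formulas of Ilin and Pereg from the union bound
\eqref{Eq:Good} and the sum bound \eqref{Eq:Sum}. Both involve the relay and the
code size only through $LN/M$. Doubling the number of relay messages therefore
allows the code size to double, until $M$ reaches $N$. This explains why the
capacity grows with slope one in $R_0$ and then saturates.

The result does not depend on the choice between average and worst-case error.
The converse is proved for entanglement fidelity and average success
probability. The code, on the other hand, corrects each good error exactly, so
\eqref{Eq:Achievability} holds for every message, and for every input state
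together with its purification.

The proof uses two properties of the error operators: they translate an
orthonormal basis of Bob's system, and a uniformly random error makes the
channel useless for the task. The first property fails for general Pauli noise
without entanglement assistance, where $4^n$ errors act on a space of dimension
$2^n$. We make no claim about the unassisted quantum capacity in that case.

\end{document}
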